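# The Price of Rejecting Outliers Before Choosing the Model

Claude

*Autonomous unpublished manuscript*

## Abstract

An unsupervised learner can either discard outliers in advance or let each candidate model decide which points to ignore. Maurer, Parletta, Paudice and Pontil take the second route by minimizing an $L$-statistic, and observe experimentally that it beats depth-based preprocessing. We determine the worst-case size of this advantage.

Suppose the $L$-statistic ignores $m$ points. For $k$-means, a single discarded set that competes with it for all $k\le K\le m$ may need $m(\ln K-4)$ points. This holds on the real line and for arbitrarily large approximation factors. Conversely, for every fixed $\eta>0$, a nearest-neighbor rule achieves a constant factor with $((1+\eta)\ln K+7)m$ points. We also characterize, up to constants, what any ranking of the data by outlyingness can achieve. Discarding its first $O(f(k)m)$ points can suffice for all $k$ and $m$ if and only if $\sum_i 1/f(2^i)<\infty$. For principal subspace analysis the price is exactly $Km$.

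## 1 Introduction

Data are often cleaned once and then used to fit several models. The difficulty is that the outliers depend on the model. A small distant group is noise when two centers are available and a cluster when there are twenty.

Maurer, Parletta, Paudice and Pontil [1] motivate $L$-statistic minimization by this dependence. Their objective sorts the losses of a candidate model and gives no weight to the largest ones. In their experiments it compares favorably with preprocessing by spherical depth [2]. That comparison leaves open whether a better preprocessing rule could close the gap.

We show that no rule can, and we find how close the best rules come. Let $m$ be the number of points ignored by the $L$-statistic, and let the model size range over $k\le K$.

- **A sharp threshold for $k$-means (Theorems 1 and 3).** For $K\le m$, a finite approximation factor requires discarding $m(\ln K\pm O(1))$ points in the worst case. Slightly more points give a constant factor. Neither randomization nor a constant multiple of extra centers removes the logarithm.
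- **A characterization of rankings (Theorem 4).** The possible guarantees of an outlier ranking obey a Kraft-type inequality. When it holds, a single ranking reduces robust $k$-means to ordinary $k$-means with factor $1+\varepsilon$, simultaneously for all $k$, $m$ and $\varepsilon$.
- **An exact bound for subspaces (Theorem 5).** For principal subspace analysis (PSA), $Km$ points are necessary and sufficient.

Section 2 fixes the setting and Section 3 describes our rules. Sections 4 to 6 state the results. The supplementary material contains complete proofs.

**Previous Work.** Clustering with outliers, and its relaxation by penalties, go back to Charikar et al. [3]. For known $k$, a constant factor with exactly $m$ outliers is achievable in polynomial time [4]. The union of the outlier sets over $k\le K$ has at most $Km$ points. We know of no better earlier bound for a set serving all these $k$ on arbitrary data.

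The closest results concern preprocessing. Im et al. [5] reduce robust $k$-means to ordinary $k$-means with factor 9 by discarding $(3k+2)m$ points. Their rule uses the optimal cost, so it depends on $k$. Jiang and Zhou [6] show that the nearest-neighbor score of Ramaswamy et al. [7] gives a constant factor with $m$ discards, provided every optimal cluster has at least $cm$ points for a fixed $c>1$. That score does not use $k$. Our lower bound shows that no such rule keeps this guarantee without the size assumption. Minchev et al. [8] formalize prefiltering for a set of learners, and use mean estimation to argue that its guarantees should depend on that set.

Mettu and Plaxton [9] construct one ordering of *centers* that is good for every $k$. We ask the corresponding question about outliers. Our proofs borrow three standard tools: greedy covering [10], center swaps [11], and truncation of the loss near the optimal cost divided by $m$ [3, 12].

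## 2 Unsupervised Learning after Rejection

Let $X$ consist of $n$ points of $\mathbb R^d$, counted with multiplicity. The model class $\mathcal S_k$ consists of the nonempty sets of at most $k$ centers for $k$-means, and of the $k$-dimensional linear subspaces for PSA. Until Section 6 we consider $k$-means.

The distortion of $x$ is $d_S(x)=\operatorname{dist}(x,S)^2$. Let $L_m(S)$ be the sum of the $n-m$ smallest distortions, with $L_m=0$ if $m\ge n$. Up to the factor $n-m$, this is the empirical objective of [1] with the hard-threshold weight and $\zeta=1-m/n$. Put

$$
\operatorname{opt}(k,m)=\min_{S\in\mathcal S_k}L_m(S),\qquad
\operatorname{cost}_k(Y)=\min_{S\in\mathcal S_k}\sum_{y\in Y}d_S(y).
$$

Throughout, $k$ and $m$ are positive integers.

A set $Z\subseteq X$ is **$C$-sufficient for $(k,m)$** if

$$
\operatorname{cost}_k(X\setminus Z)\le C\operatorname{opt}(k,m).
$$

Supersets of sufficient sets are sufficient. Any $\alpha$-approximate ordinary learner, run on $X\setminus Z$, then returns a model with $L_{|Z|}(S)\le\alpha C\operatorname{opt}(k,m)$. When $k$ is known, the $m$ points ignored by the $L$-statistic minimizer are 1-sufficient.

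A large cost on the retained points need not mean that the fitted model is bad. We therefore prove our lower bounds against a more lenient requirement. A set $Z$ is **weakly $(C,H)$-sufficient for $(k,m)$** if some $S$ attaining $\operatorname{cost}_k(X\setminus Z)$ satisfies

$$
L_H(S)\le C\operatorname{opt}(k,m).
$$

Here the fitted model may ignore any $H$ points when it is evaluated. If $|Z|\le H$, then $C$-sufficiency implies weak $(C,H)$-sufficiency.

## 3 Proposed Method

For $x\in X$, let $r_t(x)$ be the smallest radius of a closed ball around $x$ that contains at least $t$ points of $X$. Set $r_t(x)=\infty$ if $t>n$. These radii are always computed in the full data set. We use two operations, with ties broken arbitrarily.

- **Screen$(t,b)$** discards the $b$ points of $X$ with the largest $r_t$, or all points if $b\ge n$.
- **Peel$(t)$** selects a remaining point $x$ with the largest $r_t(x)$, and discards all points at distance strictly less than $r_t(x)$ from it. We call $x$ the *pivot* and $r_t(x)$ the *radius*. A peel discards fewer than $t$ points, and does nothing if no point remains.

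**Algorithm 1 (harmonic peeling).** The parameters are $K$, $m$ and $\eta\in(0,1]$. Put

$$
\gamma=\eta/8,\qquad M=(1+\gamma)^2m,\qquad D=\lceil e^{1/\gamma}\rceil,\qquad t_j=\lfloor M/j\rfloor+1 .
$$

1. For each $j\in\mathcal J=\{K\}\cup\{D^i: i\ge0,\ D^i<K\}$, run Screen$(t_j,\lfloor 2M\rfloor)$.
2. For $j=K,K-1,\dots,1$, run Peel$(t_j)$.

**Algorithm 2 (ranking).** The parameter is a non-decreasing function $f:\mathbb N\to[1,\infty]$.

1. For all powers of two $1\le t\le M\le n$, start afresh from $X$, run Screen$(t,3M)$, and then run Peel$(8t)$ a total of $M/t$ times. The discarded points form the *block* $Z(M,t)$, of size at most $11M$.
2. List the blocks by increasing *priority* $Mf(M/t)$. Rank the points by first appearance, and put any unlisted points last.

Both algorithms take $O(n^2(d+\log n))$ arithmetic operations, dominated by computing and sorting the distances. For Algorithm 1 this assumes $K\le 2m\le 2n$, which loses no generality by Theorem 3.

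The next three sections answer the following questions.

1. How many points must be discarded when $m$ is known and $k$ is not?
2. What can one ranking guarantee when neither is known?
3. Does the answer depend on the type of model?

## 4 Rejection with a Known Budget

The lower bound applies to every subset of the data, however it is computed.

**Theorem 1.** *Let $3\le K\le m$ and $C\ge1$, and let $H\ge m\ln K$ be an integer. There is a data set $X\subset\mathbb R$ with the following property. If $Z$ is weakly $(C,H)$-sufficient for $(k,m)$ for every $k\le K$, then*

$$
|Z|\ge m(\ln K-4).
$$

*In particular, this bound holds for every set that is $C$-sufficient for all these pairs.*

The logarithm survives two natural relaxations.

**Proposition 2.** *Consider discarded sets of at most $H$ points.*

*(a) On the data set of Theorem 1, suppose a random $Z$ is weakly $(C,H)$-sufficient for each fixed $k\le K$ with probability at least $p$. Then $\mathbb E|Z|\ge pm(\ln K-4)$.*

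*(b) Suppose the model fitted to $X\setminus Z$ uses $\beta k$ centers, for an integer $\beta\ge1$, and is still compared with $\operatorname{opt}(k,m)$. Let $A=\lfloor\log_{2\beta}K\rfloor+1$, and let $(2\beta)^A$ divide $m$. For every $C$ and $H$ there is a data set on the line where weak sufficiency for all $k\le K$ forces $|Z|\ge Am/4$.*

Harmonic peeling matches the leading constant of Theorem 1.

**Theorem 3.** *On every data set, Algorithm 1 discards at most $((1+\eta)\ln K+7)m$ points. The discarded set is $e^{O(1/\eta^2)}$-sufficient for $(k,m)$ for every $k\le K$. If $K\ge2m$, this holds for every $k$.*

We draw three conclusions.

1. Taking $\eta=1/\ln K$ locates the threshold to within $O(m)$. For $3\le K\le m$, no finite factor can be guaranteed with fewer than $m(\ln K-4)$ discards. A factor depending only on $K$ is guaranteed with $m(\ln K+8)$. For all $k$ at once, the threshold is $m(\ln m\pm O(1))$.
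2. The logarithm is a harmonic sum. At one resolution the $L$-statistic may ignore $j$ isolated groups of $m/j$ points each, which saves $j$ centers. A rejection rule must save as many centers, but it may do so with different groups. A discarded group saves a center at every finer resolution, so only the $j$-th saving is new, and it costs $m/j$ points.
3. The upper bounds, here and in Section 5, use only the triangle inequality. They hold in any metric space in which the minima are attained.

## 5 Rankings

A depth function, such as the spherical depth tested in [1], orders the data without knowing $k$ or $m$. The user then discards an initial segment. By the "first $P$ points" we mean the first $\min\{\lfloor P\rfloor,n\}$.

**Theorem 4.** *Let $f:\mathbb N\to[1,\infty]$ be non-decreasing, and put $\Sigma(f)=\sum_{i\ge0}1/f(2^i)$.*

*(i) Suppose there are finite constants $C(k,m)$ such that every $X\subset\mathbb R$ has a ranking whose first $f(k)m$ points are $C(k,m)$-sufficient for $(k,m)$, for all $k$ and $m$. Then $\Sigma(f)\le2$.*

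*(ii) Suppose $\Sigma(f)\le1$. Then for every $X\subset\mathbb R^d$, all $k$ and $m$, and every $\varepsilon>0$, the first*

$$
2^{16}\,(1+1/\varepsilon)\,f(k)\,m
$$

*points in the ranking of Algorithm 2 are $(1+\varepsilon)$-sufficient for $(k,m)$.*

Two special cases are worth recording.

1. Take $f(k)=1+\log_2K$ for $k\le K$, and $f(k)=\infty$ beyond. For $\varepsilon\le1$, this gives factor $1+\varepsilon$ with $O(\varepsilon^{-1}m\log 2K)$ discards. The reduction of [5] gives factor 9 with $O(km)$ discards, for one value of $k$.
2. Without a bound on $k$, no ranking achieves $O(m\log k)$, or even $O(m\log k\log\log k)$, as $k\to\infty$. The order $m\log k\,(\log\log k)^2$ is achievable.

## 6 Principal Subspace Analysis

Discarding the outliers of one rank need not save a dimension at any other rank. The mechanism behind the logarithm is therefore absent for subspaces.

**Theorem 5.** *For PSA, every data set has a subset of at most $Km$ points that is 1-sufficient for $(k,m)$ for every $k\le K$. Conversely, let $C\ge1$ and let $H\ge Km$ be an integer. There is $X\subset\mathbb R^{K+1}$ such that every set that is weakly $(C,H)$-sufficient for all these pairs has at least $Km$ points.*

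## 7 Conclusions and Future Works

Letting the model choose the outliers, as $L$-statistic minimization does, saves a worst-case factor of about $\ln K$ in discarded data for clustering. For subspaces the factor is exactly $K$.

Several questions remain. We have not optimized the constants in the upper bounds, and we do not know the best joint dependence on $\varepsilon$ and $K$. In particular, we do not know whether $(1+o(1))m\ln K$ discards can give factor $1+\varepsilon$. Our hard instances span many orders of magnitude, and bounded spread may lower the price. Finally, our upper bounds concern the empirical objective. It would be useful to transfer them to the reconstruction error on the unperturbed distribution studied in [1].

# Supplementary Material

Appendix A proves the lower bounds for $k$-means. Appendix B analyzes the two algorithms. Appendix C treats subspaces.

## A Lower Bounds for Clustering

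Fix $C\ge1$, an integer $H\ge0$, and integers $g_1\ge\dots\ge g_L\ge1$. Put $n=H+1+\sum_l g_l$ and $B=4Cn^2$. The *staircase* data set consists of $H+1$ copies of $0$ and, for each $l$, a *group* of $g_l$ copies of $B^{-l}$.

**Lemma 6.** *Let $|Z|\le H$, $k\le l\le L$ and $g_k+\dots+g_l\le m$. Suppose some optimal $k'$-means solution $S$ for $X\setminus Z$ satisfies $L_H(S)\le C\operatorname{opt}(k,m)$. Then $Z$ contains at least $l-k'+1$ of the first $l$ groups entirely.*

*Proof.* Using the centers $0,B^{-1},\dots,B^{-(k-1)}$ and ignoring groups $k,\dots,l$ gives

$$
\operatorname{opt}(k,m)\le nB^{-2l-2}.
$$

Suppose the conclusion fails. Then $Y=X\setminus Z$ meets at least $k'$ of the first $l$ groups. It also contains a copy of $0$. Let $y_1>\dots>y_{k'}$ be its $k'$ largest distinct values, and put $x=y_{k'}\ge B^{-l}$.

The centers $y_1,\dots,y_{k'-1},0$ have cost at most $nx^2$ on $Y$. Hence every point of $Y$ is within $\sqrt n\,x$ of $S$. The points $y_1,\dots,y_{k'-1},0$ are pairwise at least $Bx$ apart, and $B>2\sqrt n+1$. So each of them has its own center within $\sqrt n\,x$, and these centers exhaust $S$.

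The centers belonging to $y_1,\dots,y_{k'-1}$ are at least $(B-\sqrt n)x$, so they are farther than $\sqrt n\,x$ from $x$. Thus $x$ is served by the center $c$ belonging to $0$. By optimality, $c$ is the mean of the points it serves. These points are nonnegative, so $c\ge x/n$.

Every center is therefore at least $x/n$, and all $H+1$ copies of $0$ have distortion at least $x^2/n^2$. It follows that

$$
L_H(S)\ge B^{-2l}/n^2>CnB^{-2l-2}\ge C\operatorname{opt}(k,m),
$$

a contradiction. ∎

We apply the lemma through the following count. Split the groups into consecutive *stages* $a=1,\dots,A$, where all groups of stage $a$ have size $h_a$. Fix *demands* $0=q_0\le q_1\le\dots\le q_A$. Say that $Z$ meets demand $a$ if it contains at least $q_a$ whole groups from stages $1,\dots,a$.

List the groups contained in $Z$ by increasing index. If demand $a$ is met, the entries in positions $q_{a-1}+1,\dots,q_a$ have size at least $h_a$. Hence

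$$
|Z|\ \ge\sum_{a:\ \text{demand }a\text{ is met}}(q_a-q_{a-1})\,h_a. \tag{1}
$$

Suppose stage $a$ consists of exactly $q_a$ groups, starting at index $k_a$, and that $q_ah_a\le m$. Lemma 6 with $k'=k=k_a$ shows that any set of at most $H$ points that is weakly sufficient for $(k_a,m)$ meets demand $a$.

**Proof of Theorem 1.** We may assume $|Z|\le H$. Let $I=\lfloor\sqrt K\rfloor$. For $i=I,I-1,\dots,1$, in this order, create a stage of $p_i=\lfloor K/i^2\rfloor$ groups, each of size $\lfloor mi^2/K\rfloor\ge1$. Put $p_{I+1}=0$.

Each stage has at most $m$ points. Its first group has index

$$
1+\sum_{j>i}p_j\le1+(\pi^2/6-1)K\le K.
$$

So all demands are met. By (1) and summation by parts,

$$
|Z|\ge\sum_{i=1}^I(p_i-p_{i+1})\Big(\frac{mi^2}{K}-1\Big)
=\frac mK\sum_{i=1}^I(2i-1)p_i-K .
$$

We have $p_i\ge K/i^2-1$ and $\sum_{i\le I}1/i\ge\ln(I+1)\ge\frac12\ln K$. Therefore

$$
\sum_{i=1}^I(2i-1)p_i\ge K\Big(\ln K-\frac{\pi^2}{6}\Big)-I^2\ge K(\ln K-3).
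$$

Since $K\le m$, we obtain $|Z|\ge m(\ln K-4)$. ∎

**Proof of Proposition 2.** For (a), each demand in the preceding proof is met with probability at least $p$. Take expectations in (1).

For (b), put $k_a=(2\beta)^{a-1}$, so that $k_a\le K$ for $a\le A$. Let stage $a$ consist of the groups with indices $k_a,\dots,k_{a+1}-1$, each of size $m/k_{a+1}$. Apply Lemma 6 with $k=k_a$, $k'=\beta k_a$ and $l=k_{a+1}-1$. It forces the demand $q_a=k_{a+1}/2$. Since $q_a-q_{a-1}\ge k_{a+1}/4$, each term of (1) is at least $m/4$. ∎

**Proof of Theorem 4(i).** Fix $I$ with $f(2^I)<\infty$, and a large integer $P$. For $i=0,\dots,I$, create a stage of $2^i$ groups, each of size

$$
h_i=\Big\lfloor \frac{P}{2^if(2^i)}\Big\rfloor\ge1 .
$$

This stage starts at index $2^i$ and has $m_i=2^ih_i$ points. Build the staircase with $H=P$ and $C=\max\{1,\max_iC(2^i,m_i)\}$.

Since $f(2^i)m_i\le P$, the first $P$ points of the ranking are $C$-sufficient for every pair $(2^i,m_i)$. They therefore meet all the demands $2^i$. By (1),

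$$
P\ge\sum_{i=0}^I2^{i-1}h_i\ge\frac P2\sum_{i=0}^I\frac1{f(2^i)}-2^I .
$$

Divide by $P$, let $P\to\infty$, and take the supremum over $I$. ∎

## B Analysis of the Algorithms

### B.1 Adding and Deleting Centers

**Lemma 7.** *Suppose at most $N$ points of $X$ are farther than $\theta$ from $S$, and $r_t\le\theta$ on $Y\subseteq X$. Then adding at most $N/t$ centers to $S$ brings every point of $Y$ within $2\theta$ of a center.*

*Proof.* While some point of $Y$ is farther than $2\theta$ from the current centers, add it as a center. The closed $\theta$-balls around the added points are disjoint. Each contains at least $t$ data points, all farther than $\theta$ from $S$. ∎

**Lemma 8.** *Suppose every point of $Y$ is within $2\theta$ of $S'$. Suppose a sequence of peels turns $Y$ into $Y'\ne\emptyset$, and $J$ of these peels have radius greater than $4\theta$. Then $J$ centers can be deleted from $S'$ without changing any distortion on $Y'$.*

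*Proof.* Each of these $J$ peels removes every remaining point within $4\theta$ of its pivot. So their pivots are more than $4\theta$ from each other and from $Y'$. Choose a nearest center for each pivot. These centers are distinct, and they are farther than $2\theta$ from $Y'$. None of them is a nearest center of a point of $Y'$. ∎

Both analyses use the following notion. Given $S$ and $\tau>0$, assign each data point to a nearest center. The *core* of a center is the set of its assigned points within distance $\tau$. Every point of a core with at least $t$ elements has $r_t\le2\tau$.

### B.2 Harmonic Peeling

**Proof of Theorem 3.** We have $|\mathcal J|\le\gamma\ln K+2$, and Peel$(t_j)$ discards at most $M/j$ points. The total number discarded is at most

$$
2M(\gamma\ln K+2)+M(\ln K+1)=(1+\gamma)^2\big((1+2\gamma)\ln K+5\big)m .
$$

Since $\gamma=\eta/8\le1/8$, this is at most $((1+\eta)\ln K+7)m$.

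Let $Y_j$ be the set remaining just before Peel$(t_j)$, and let $R_j$ be the radius of that peel. Thus $r_{t_j}\le R_j$ on $Y_j$. Let $Y_0$ be the final set, which we may assume is nonempty.

Let $S$ attain $\operatorname{opt}(k,m)$. Fix $V>\operatorname{opt}(k,m)$ and put $\tau^2=V/(\gamma m)$. The number $N$ of points farther than $\tau$ from $S$ satisfies

$$
N\le m+\gamma m=M/(1+\gamma).
$$

*A peel of small radius.* Call $j\in\{1,\dots,K\}$ *light* if the cores of size at most $M/j$ contain at most $M$ points in total. The index $K$ is light if $k\le K$. It is also light if $K\ge2m$, because then $M/K<1$.

Let $j^*$ be the smallest light index. All larger indices are light too. Let $j^\circ$ be the smallest element of $\mathcal J$ with $j^\circ\ge j^*$. Then $j^\circ\le Dj^*$.

At most $N+M\le2M$ points have $r_{t_{j^\circ}}>2\tau$. Screening discards all of them, so $R_{j^\circ}\le2\tau$.

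For $s\ge0$ put $\theta_s=2\cdot4^s\tau$, and let $j_s$ be the smallest $j$ with $R_j\le\theta_s$. Then $Dj^*\ge j_0\ge j_1\ge\cdots$. Put

$$
s^*=\Big\lceil\frac{\ln(2D)}{\ln(1+\gamma)}\Big\rceil=O(\gamma^{-2}).
$$

*Case 1: $j_{s+1}\ge j_s/(1+\gamma)$ for some $0\le s<s^*$.* Apply Lemma 7 to $Y_{j_s}$ with $t=t_{j_s}$ and $\theta=\theta_s$. The number of added centers is at most

$$
N/t_{j_s}<j_s/(1+\gamma)\le j_{s+1},
$$

so it is at most $j_{s+1}-1$.

The $j_{s+1}-1$ peels with $j<j_{s+1}$ come later and have radius greater than $\theta_{s+1}=4\theta_s$. By Lemma 8 we can return to at most $k$ centers. Every $y\in Y_0$ then has distortion at most $\min\{d_S(y),4\theta_s^2\}$. Hence

$$
\operatorname{cost}_k(Y_0)\le\operatorname{opt}(k,m)+4m\theta_s^2 .
$$

*Case 2: there is no such $s$.* Then $j:=j_{s^*}<j_0/(2D)\le j^*/2$, so the index $2j$ is not light. The cores of size at most $M/(2j)$ contain more than $M$ points, so there are more than $2j$ such cores. Delete the centers of $2j$ of them.

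At most $N+M\le2M$ points lie outside the remaining cores. Apply Lemma 7 to $Y_j$ and the remaining centers, with $t=t_j$ and $\theta=\theta_{s^*}$. It adds at most $2M/t_j<2j$ centers, so again there are at most $k$.

Every point of $Y_0$ now has distortion at most $4\theta_{s^*}^2$. No point of a remaining core has a larger distortion than under $S$. Hence

$$
\operatorname{cost}_k(Y_0)\le\operatorname{opt}(k,m)+4(m+2M)\theta_{s^*}^2 .
$$

Since $M<2m$, both cases give

$$
\operatorname{cost}_k(Y_0)\le V+20m\theta_{s^*}^2=\big(1+80\cdot16^{s^*}/\gamma\big)V .
$$

Let $V$ decrease to $\operatorname{opt}(k,m)$. The resulting factor is $e^{O(1/\eta^2)}$. ∎

### B.3 The Ranking

The main step compares a block with the optimum of a truncated loss. This comparison loses no factor.

**Lemma 9.** *Let $\Theta>0$ and*

$$
T=\min_{S\in\mathcal S_k}\sum_{x\in X}\min\{d_S(x),\Theta^2\}.
$$

*Let $M\le n$ be a power of two with $2^{10}T\le M\Theta^2$. Then some block $Z(M,t)$ with $M/t\le k$ satisfies $\operatorname{cost}_k(X\setminus Z(M,t))\le T$.*

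*Proof.* Let $S$ attain $T$. The *cluster* of a center is the set of its assigned points within distance $\Theta$. Let $a\ge0$ be the size of a smallest cluster.

*Dense points are close to $S$.* We claim that, for $x\in X$ and an integer $s\ge\max\{2a,1\}$,

$$
r_s(x)\le\Theta/4\quad\Longrightarrow\quad d_S(x)\le\Theta^2. \tag{2}
$$

Suppose not, and add $x$ as a center. At least $s$ points have their truncated loss reduced from more than $9\Theta^2/16$ to at most $\Theta^2/16$. The total falls by more than $s\Theta^2/2\ge a\Theta^2$. Now delete the center of the smallest cluster. Only the points of that cluster can be affected, so the total rises by at most $a\Theta^2$. This contradicts the optimality of $S$.

*Choice of the block.* Put $\tau=\Theta/32$, and let $N$ be the number of points farther than $\tau$ from $S$. Each has truncated loss greater than $\tau^2$, and $T\le M\tau^2$. So $N<M$.

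Let $t_0\ge1$ be the smallest power of two with $M/t_0\le k$. Then $t_0\le M$, and either $t_0=1$ or $t_0<2M/k$. Let $t$ be the largest power of two in $[t_0,M]$ with $t\le a/2$. If there is none, let $t=t_0$.

The cores with fewer than $t$ points contain at most $2M$ points in total:

- If $t=t_0$, they contain at most $k(t_0-1)\le2M$ points.
- If $t\le a/2$, each such core is smaller than the rest of its cluster. That rest consists of points farther than $\tau$ from $S$, so these cores contain at most $N$ points.

Thus fewer than $3M$ points have $r_t>\theta:=2\tau$. The set $Y$ left by Screen$(t,3M)$ therefore has $r_t\le\theta$. Lemma 7 gives $S'\supseteq S$, with fewer than $M/t$ added centers, such that every $y\in Y$ is within $2\theta$ of $S'$. In particular,

$$
d_{S'}(y)\le\min\{d_S(y),\Theta^2\}\qquad(y\in Y). \tag{3}
$$

If $t=M$, no center was added, and (3) proves the lemma.

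*The peels.* Suppose $t<M$. The choice of $t$ gives $2t>a/2$, so $8t>2a$. We may assume that $Y'=X\setminus Z(M,t)$ is nonempty.

If some peel has radius at most $\Theta/4$, then $r_{8t}\le\Theta/4$ on $Y'$. By (2), truncation changes no loss on $Y'$. So $S$ itself has cost at most $T$ there.

Otherwise all $M/t$ peels have radius greater than $\Theta/4=4\theta$. Lemma 8 reduces $S'$ to at most $k$ centers, and (3) bounds their cost on $Y'$ by $T$. ∎

**Proof of Theorem 4(ii).** Let $M$ be the smallest power of two that is at least $2^{10}(1+1/\varepsilon)m$. If $M>n$, the stated initial segment is all of $X$, and there is nothing to prove.

Otherwise fix $V>\operatorname{opt}(k,m)$ and put $\Theta^2=\varepsilon V/m$. Evaluating the truncated loss at a minimizer of $L_m$ gives

$$
T\le\operatorname{opt}(k,m)+m\Theta^2\le(1+\varepsilon)V=(1+1/\varepsilon)\,m\,\Theta^2 .
$$

So Lemma 9 applies. It provides a block of priority at most $p=Mf(k)$ whose removal leaves cost at most $(1+\varepsilon)V$.

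Fix $i\ge0$. A block $Z(M',t')$ with $M'/t'=2^i$ and priority at most $p$ has $M'\le p/f(2^i)$. Since $M'$ ranges over powers of two, these blocks contain at most $22p/f(2^i)$ points together. Summing over $i$, all blocks of priority at most $p$ lie among the first

$$
22p\,\Sigma(f)\le22Mf(k)\le2^{16}(1+1/\varepsilon)f(k)m
$$

points of the ranking. This segment does not depend on $V$. Let $V$ decrease to $\operatorname{opt}(k,m)$. ∎

## C Principal Subspace Analysis

**Proof of Theorem 5.** For the upper bound, take the union over $k\le K$ of the $m$ points ignored by a minimizer of $L_m$ in $\mathcal S_k$.

For the lower bound, let $e_1,\dots,e_{K+1}$ be the standard basis. We will choose scales $1=b_1\ge\dots\ge b_K>0$ inductively, and we set $b_{K+1}=0$. For $j=1,\dots,K$, *level $j$* consists of

- $H+1$ copies of $b_je_j$, and
- $m$ *spikes*, each equal to $b_j(e_j+e_{j+1})$.

Thus $n=K(H+1+m)$. It suffices to arrange that weak sufficiency for $(k,m)$ forces $Z$ to contain all spikes of level $k$.

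Let $E_k=\operatorname{span}(e_1,\dots,e_k)$. It contains all points of levels at most $k$, except the spikes of level $k$. The points of later levels have total squared norm at most $2nb_{k+1}^2$. Hence

$$
\operatorname{opt}(k,m)\le2nb_{k+1}^2 .
$$

Suppose $b_1,\dots,b_k$ have been chosen. Let $Y$ be any subset of the first $k$ levels that contains a spike of level $k$. For a $k$-dimensional subspace $U$, define

$$
F_Y(U)=\sum_{y\in Y}d_U(y)-\operatorname{cost}_k(Y),\qquad
G(U)=\max_{j\le k}d_U(b_je_j).
$$

Both functions are continuous and nonnegative, and $G$ vanishes only at $E_k$.

The matrix $A_Y=\sum_{y\in Y}yy^\top$ satisfies $e_{k+1}^\top A_Ye_k>0$, so $E_k$ is not invariant under $A_Y$. Every optimal subspace for $Y$ is spanned by eigenvectors of $A_Y$. Therefore $F_Y(E_k)>0$, and $F_Y+G$ is positive everywhere.

The Grassmannian is compact, and there are finitely many sets $Y$. So there is $\sigma_k>0$ with $F_Y+G\ge2\sigma_k$ for all of them. For $k<K$, choose $0<b_{k+1}\le b_k$ with

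$$
2Cnb_{k+1}^2<\sigma_k .
$$

For $k=K$ this inequality holds automatically.

Now suppose $X\setminus Z$ retains a spike of level $k$. Let $U$ be an optimal $k$-dimensional subspace for $X\setminus Z$, and let $Y$ be the retained part of the first $k$ levels. The later levels contribute between $0$ and $2nb_{k+1}^2$ to the cost of any subspace. Hence $F_Y(U)\le2nb_{k+1}^2<\sigma_k$, and so $G(U)>\sigma_k$.

At least $H+1$ data points have distortion $G(U)$. It follows that

$$
L_H(U)\ge G(U)>\sigma_k>C\operatorname{opt}(k,m).
$$

So $Z$ is not weakly $(C,H)$-sufficient for $(k,m)$. A set that is weakly sufficient for all $k\le K$ must therefore contain all $Km$ spikes. ∎
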